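# LIMITS OF INTERVAL BOUND PROPAGATION FOR CONVOLUTIONAL DEEP EQUILIBRIUM MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The IBP-MonDEQ of Wei & Kolter (2022) restricts the weights of a ReLU equilibrium layer so that interval bound propagation (IBP) has a unique fixed point for every input box. In a fixed dimension, extra width compensates for this restriction. We show that it does not compensate when a convolutional layer must work at every resolution. There is an open set of monotone layers, with four channels and $3\times3$ kernels, that no fixed collection of convolutional ReLU layers with this IBP guarantee computes exactly on $n\times n$ images for all $n$. The simulating layers may have any width and kernel size, and may be joined by explicit networks of path norm $e^{O(n)}$. (Under zero padding we assume that the guarantee survives small changes of the kernel, as it does for the implemented IBP-MonDEQ.) For $c\ge36$ channels and odd kernel size $k\ge3$, the largest operator-norm ball of layers that such architectures express has radius $\Theta(1/(k\sqrt c))$. In contrast, once max and min pooling are allowed inside the equilibrium equation, every monotone convolutional layer with circular padding has an exact reformulation for which IBP is stable at all resolutions.

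## 1 INTRODUCTION

A deep equilibrium layer (DEQ) returns the solution of a fixed-point equation (Bai et al., 2019). With the ReLU activation $\sigma$, the basic example is

$$z^\star=\sigma(Wz^\star+v). \tag{1.1}$$

When $W$ is a convolution, a single small kernel defines a layer of unbounded depth and receptive field on images of every size. Monotone DEQs, or MonDEQs, make (1.1) well posed by keeping $I-W$ positive definite (Winston & Kolter, 2020).

Certifying the $\ell_\infty$ robustness of such a layer takes more. Wei & Kolter (2022) derive a second fixed-point equation, whose solution bounds $z^\star$ as $v$ ranges over a box. It can fail to have a solution for a MonDEQ, so they pass to a smaller class of weights, the IBP-MonDEQs. They also prove that this class can express every explicit ReLU network. A MonDEQ is piecewise linear, and hence equal to some explicit network (Arora et al., 2018). In any fixed dimension, therefore, no function is lost.

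This argument gives up weight sharing, whereas the layers trained by Wei & Kolter are convolutions. It leaves open whether a better parameterization, more channels, larger kernels or additional layers could recover all convolutional MonDEQs. The divergence of IBP for a given $W$ does not settle the matter, since other weights might compute the same function.

We show that none of these changes suffices. The obstruction is the total variation of the slope of an output along a line of inputs, a quantity that Huster et al. (2018) used for norm-constrained explicit networks. For the certifiable architectures defined in Section 3, it is at most $e^{O(n)}$ on $n\times n$ images. In a MonDEQ, the input can steer a signal along a path through a constant fraction of the pixels and fold it at every step. This makes the quantity $e^{\Omega(n^2)}$.

We obtain three main results. 1) An open set of four-channel MonDEQs cannot be expressed by any certifiable architecture. This set can be placed arbitrarily close to the threshold at which the IBP guarantee ends. 2) For $c\ge 36$ channels and odd kernel size $k\ge 3$, inexpressible layers appear at operator norm $O(1/(k\sqrt c))$, which is optimal up to a constant. The same construction shows that expressing explicit networks by IBP-MonDEQs can require exponentially poor conditioning. 3) With circular padding, max and min pooling inside the loop remove the obstruction for every convolutional MonDEQ.

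## 2 BACKGROUND

We write $|W|$ for the entrywise absolute value, $\rho$ for the spectral radius, and $\|W\|_\infty$ for the largest absolute row sum. Vector inequalities are coordinatewise.

**Interval bounds for equilibrium layers.** Let $W_+=\max\{W,0\}$ and $W_-=\min\{W,0\}$. For nonempty boxes $V=[\underline v,\bar v]$ and $Z=[\underline z,\bar z]$, one step of IBP produces

$$\Phi_V(Z)=\big[\sigma(W_+\underline z+W_-\bar z+\underline v),\ \sigma(W_+\bar z+W_-\underline z+\bar v)\big]. \tag{2.1}$$

We call $W$ *IBP-solvable* if, for every box $V$, exactly one box satisfies $Z=\Phi_V(Z)$. The following is a ReLU version of a classical criterion for linear interval iterations (Alefeld & Herzberger, 1983). Section A contains its proof and all others omitted from the main text.

**Proposition 2.1.** *$W$ is IBP-solvable if and only if $\rho(|W|)<1$. In that case $z\mapsto\sigma(Wz+v)$ is a contraction in a weighted maximum norm.*

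**The IBP-MonDEQ parameterization.** We say that $W$ has *margin* $m>0$ and *condition number* $\gamma$ if some positive diagonal matrix $\Gamma$, of condition number at most $\gamma$, satisfies

$$u^\top(I-\Gamma^{-1}|W|\Gamma)u\ge m\|u\|_2^2\quad\text{for all }u. \tag{2.2}$$

Theorem 3.3 of Wei & Kolter (2022) parameterizes the matrices that satisfy (2.2) for some $m$ and $\gamma$. Their implementation fixes both as hyperparameters, with $m\ge0.1$ and $\gamma\le3$. From (2.2) we get

$$\rho(|W|)\le 1-m,\qquad \|(I-|W|)^{-1}\|_{\rm op}\le\gamma/m. \tag{2.3}$$

**Convolutional MonDEQs.** A kernel $K$ has $c$ input channels, $c$ output channels and size $k\times k$, with $k$ odd. We write $W_n(K)$ for its matrix on $n\times n$ images, with circular or zero padding. The norm $\|K\|_{\rm op}$ refers to square-summable images on $\mathbb Z^2$. We call $K$ *monotone* if, for some $m>0$, all such images satisfy $\langle z,(I-K)z\rangle\ge m\|z\|_2^2$. This inequality passes to $W_n(K)$, by restriction for zero padding and by the Fourier transform for circular padding. Equation (1.1) then has a unique solution $z^\star(v)$ (Winston & Kolter, 2020), which is continuous, piecewise linear and positively homogeneous in $v$.

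## 3 CONVOLUTIONAL MONDEQS THAT NO IBP ARCHITECTURE EXPRESSES

We first specify the models to which our lower bounds apply. Section 3.1 states the main result, and Section 3.2 proves it. Section 3.3 treats small operator norms and explicit networks.

A *model* $F$ is a finite composition of affine layers $x\mapsto Bx+b$ and equilibrium layers $(v,u)\mapsto(z^\star(v),u)$ with IBP-solvable weights. The coordinates $u$ carry skip connections, and $W=0$ gives an ordinary ReLU layer. Replace each affine layer by $|B|$ and each equilibrium layer by $\operatorname{diag}((I-|W|)^{-1},I)$, and let $P(F)$ be the product of these matrices. The *gain* of the model is

$$\Lambda(F)=\|P(F)\|_\infty .$$

It is the $\ell_1$ path norm of the unrolled network, without biases, maximized over outputs. Gain is submultiplicative under composition.

A kernel $K$ is *certifiable with circular padding* if $W_n(K)$ is IBP-solvable for all $n$. It is *certifiable with zero padding* if the corresponding property holds throughout a neighborhood of $K$ among kernels of the same shape. Kernels that satisfy (2.2) with $m,\gamma$ independent of $n$ are certifiable, because changing each entry by at most $\eta$ lowers the margin by at most $\gamma ck^2\eta$. More generally, the definition covers every parameterization that guarantees IBP-solvability on an open set of kernels.

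**Definition 3.1.** *An* IBP architecture *is a family of models $(F_n)$ of the following kind. Each $F_n$ has a bounded number of convolutional equilibrium layers, which act on images of side $O(n)$ and use kernels from a fixed finite list of certifiable kernels. Before, between and after them are explicit ReLU networks of gain $e^{O(n)}$, which may depend on $n$ arbitrarily.*

*A monotone kernel $K$ is* expressible *if, for some IBP architecture and all $n$, the model $F_n$ agrees on $\{\|v\|_\infty\le1\}$ with the solution map $z^\star$ of $W_n(K)$.*

The explicit parts may contain any fixed number of convolutions, strides, pooling layers, test-time batch normalizations and fully connected layers with bounded weights.

### 3.1 AN OPEN SET OF INEXPRESSIBLE LAYERS

Let $T$ be the following convolution on two channels, named $\rightarrow$ and $\leftarrow$:

$$\begin{aligned}(Tx)_\rightarrow(i,j)&=\lambda\,x_\rightarrow(i,j-1)+\mu\,(x_\rightarrow+x_\leftarrow)(i-1,j),\\ (Tx)_\leftarrow(i,j)&=\lambda\,x_\leftarrow(i,j+1)+\mu\,(x_\rightarrow+x_\leftarrow)(i-1,j).\end{aligned}$$

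It moves a signal right, left or down. Give each channel a $+$ copy and a $-$ copy, and define the four-channel $3\times3$ kernel

$$K_{\lambda,\mu}(z^+,z^-)=\big(T(z^++z^-),\ -T(z^++z^-)\big). \tag{3.1}$$

**Theorem 3.2.** *Let $\frac12<\lambda<1$, $0<\mu<\frac{1-\lambda}2$ and $0<\alpha<\frac{\log(2\lambda)}{\log(2/\lambda)}$. There exist $\kappa>0$, $n_0$ and an open neighborhood $U$ of $K_{\lambda,\mu}$, consisting of monotone kernels, such that the following holds for either padding.*

*Let $K\in U$, $n\ge n_0$ and $0\le\delta\le\kappa$, and let $z^\star$ be the solution map of $W_n(K)$. If a model $F$ satisfies $\|F(v)-z^\star(v)\|_\infty\le\delta$ whenever $\|v\|_\infty\le1$, then*

$$\Lambda(F)\ge\kappa\min\{\delta^{-\alpha},\ e^{\kappa n^2}\}, \tag{3.2}$$

*where $0^{-\alpha}=\infty$. In particular, no kernel in $U$ is expressible.*

The bound (3.2) assumes nothing about the width, depth or weight sharing of $F$. Its exponent $\alpha$ can be taken close to $1$ by choosing $\lambda$ close to $1$.

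**Sharpness of the threshold.** The absolute row sums of $K_{\lambda,\mu}$ equal $2\lambda+4\mu$. For any $\epsilon>0$, we can therefore choose $U$ so that all of its kernels have row sums below $1+\epsilon$, and hence $\rho(|W_n|)<1+\epsilon$. Every kernel with row sums below $1$ is certifiable. Thus the constant $1$ cannot be raised, even if the layer may be replaced by an entirely different IBP architecture.

### 3.2 PROOF OF THEOREM 3.2

The first lemma turns oscillation into a lower bound on gain. It extends the argument of Huster et al. (2018) to equilibrium layers.

**Lemma 3.3.** *Let $F$ be a model with scalar output, and let $f(t)=F(v_0+te)$. Suppose that $t_0<\dots<t_N$ and that the differences $f(t_j)-f(t_{j-1})$ alternate in sign and have magnitude at least $A>0$. Then*

$$\Lambda(F)\|e\|_\infty\ \ge\ P(F)|e|\ \ge\ \frac{AN^2}{t_N-t_0}.$$

The second lemma shows that solvability alone, with no assumed margin, limits gain.

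**Lemma 3.4.** *For a certifiable kernel, $\|(I-|W_n|)^{-1}\|_\infty$ is $O(1)$ with circular padding and $e^{O(n)}$ with zero padding. Consequently, every IBP architecture has $\Lambda(F_n)\le e^{O(n)}$.*

We also need a long path that does not come close to itself. In a $\nu\times\nu$ grid, the *snake* traverses rows $1,4,7,\dots$ alternately rightward and leftward. Three downward steps join each of these rows to the next.

**Claim 3.5.** *For $\nu\ge4$, the snake has at least $\nu^2/3$ cells. In every initial segment, at most a fraction $3/(\nu-1)$ of the steps go downward. If two of its cells are within $\ell_\infty$ distance $2$, their distance along the snake equals their $\ell_1$ distance.*

*Proof of Theorem 3.2.* **Constants.** Choose $\tau\in(2,4\lambda)$ close to $2$, and $\theta\in(\frac14,\frac\lambda\tau)$ close to $\lambda/\tau$, so that

$$\alpha':=\frac{\log(4\theta)}{\log(1/\theta)}\ge\alpha .$$

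Fix $\beta\in(\frac1{\tau-1},1)$, and then choose $\zeta>0$ small enough that

$$3\zeta\le\frac{1-\beta-\zeta}{\tau}<\frac{1+\beta+\zeta}{\tau}\le\beta. \tag{3.3}$$

Let $U$ consist of the kernels whose entries differ from those of $K_{\lambda,\mu}$ by less than $\eta$, where

$$36\eta<1-\lambda-2\mu,\qquad 9\eta(\tau/\mu)^2\le\zeta .$$

**Monotonicity.** Since $\|T\|_{\rm op}\le\lambda+2\mu$,

$$\langle z,K_{\lambda,\mu}z\rangle=\langle z^+-z^-,T(z^++z^-)\rangle\le(\lambda+2\mu)\|z\|_2^2 .$$

The perturbation has at most $36$ nonzero entries in each row and column, so its operator norm is at most $36\eta$. Every $K\in U$ is therefore monotone. Its absolute row sums are at most $3$.

**A line of inputs.** Place the snake in the pixels $\{1,\dots,n-1\}^2$. The unused row and column prevent its pixels from interacting across a circular boundary. Take the first $L$ pixels of the snake. At the $\ell$-th pixel, select the two $\leftarrow$ neurons if the pixel belongs to a leftward row, and the two $\rightarrow$ neurons otherwise. Call them $(\ell,+)$ and $(\ell,-)$.

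For $\ell\ge2$, let $w_\ell=\lambda$ if the step into pixel $\ell$ is horizontal, and $w_\ell=\mu$ otherwise. By Claim 3.5, the only weights of $K_{\lambda,\mu}$ between selected neurons are the weights $\pm w_\ell$ from each neuron of pair $\ell-1$ to $(\ell,\pm)$.

Define scales $A_1=1/3$ and $A_\ell=w_\ell A_{\ell-1}/\tau$. For $|t|\le1$, let $v(t)$ equal $\pm A_1t$ at $(1,\pm)$, equal $\mp A_\ell$ at $(\ell,\pm)$ for $\ell\ge2$, and equal $-1$ at every other neuron. This is a line segment in the unit cube, and its direction has $\ell_\infty$ norm at most $1$.

**Every sign pattern occurs.** Fix $s\in\{\pm1\}^L$ with $s_L=+1$. For $\xi\in[3\zeta,\beta]^L$, let $z(\xi)$ equal $A_\ell\xi_\ell$ at $(\ell,s_\ell)$ and zero elsewhere. At the state $z(\xi)$, the preactivation of $(\ell,\pm)$, divided by $A_\ell$, is

$$\pm t+E_1^\pm(\xi)\quad(\ell=1),\qquad \pm(\tau\xi_{\ell-1}-1)+E_\ell^\pm(\xi)\quad(\ell\ge2). \tag{3.4}$$

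Here $E_\ell^\pm$ is the linear function contributed by $K-K_{\lambda,\mu}$. At most nine nonzero neurons enter it. By Claim 3.5 their indices are within $2$ of $\ell$, so their values are at most $(\tau/\mu)^2A_\ell$. It follows that $|E_\ell^\pm(\xi)|\le\zeta$.

Consider the linear equations

$$\xi_{\ell-1}=\frac{1+s_\ell\big(\xi_\ell-E_\ell^{s_\ell}(\xi)\big)}{\tau}\quad(2\le\ell\le L),\qquad t=s_1\big(\xi_1-E_1^{s_1}(\xi)\big). \tag{3.5}$$

Fix $\xi_L\in\{3\zeta,\beta\}$. By (3.3), the first $L-1$ right-hand sides define a continuous map of $[3\zeta,\beta]^{L-1}$ into itself. Brouwer's theorem gives a solution of (3.5), and it has $|t|\le\beta+\zeta<1$.

Any solution of (3.5) with $\xi\in[3\zeta,\beta]^L$ satisfies $z(\xi)=z^\star(v(t))$. Indeed, by (3.4) the preactivation of $(\ell,s_\ell)$ is exactly $A_\ell\xi_\ell$. The preactivation of $(\ell,-s_\ell)$ is at most $A_\ell(-\xi_\ell+2\zeta)<0$. That of an unselected neuron is at most $3\beta A_1-1<0$.

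Now take convex combinations of the solutions for the two values of $\xi_L$. They give an interval $I_s\subset[-1,1]$ on which the support of $z^\star(v(t))$ is exactly $\{(\ell,s_\ell):\ell\le L\}$. At the two ends of $I_s$, the output $(L,+)$ takes the values $3\zeta A_L$ and $\beta A_L$. Different patterns have different supports, so the $N=2^{L-1}$ intervals are disjoint.

**Counting oscillations.** Let $t_0$ be the left end of the leftmost interval. For $j=1,\dots,N$, let $t_j$ be the end of the $j$-th interval at which the output differs from its value at $t_{j-1}$. Along these points, the output alternates with amplitude $\Delta A_L$, where $\Delta=\beta-3\zeta>0$. If $\delta\le\Delta A_L/4$, the corresponding output of $F$ alternates with amplitude at least $\Delta A_L/2$. Lemma 3.3 then gives

$$\Lambda(F)\ge\tfrac14\Delta A_L4^{L-1}.$$

For large $n$ we have $\lambda(\mu/\lambda)^{3/(n-2)}\ge\tau\theta$, so Claim 3.5 gives $A_L\ge\theta^{L-1}/3$. Set $d=\Delta/12$. For every integer $0\le j<(n-1)^2/3$, we have shown that

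$$\delta\le d\,\theta^j\quad\Longrightarrow\quad\Lambda(F)\ge d\,(4\theta)^j .$$

For $\delta\le d$, take the largest $j$ in this range that satisfies the hypothesis. If it is the last integer in the range, then $\Lambda(F)\ge e^{\Omega(n^2)}$. Otherwise $\delta>d\theta^{j+1}$, and $(4\theta)^{j+1}=\theta^{-\alpha'(j+1)}\ge(d/\delta)^{\alpha}$. Both cases give (3.2) for a sufficiently small $\kappa$. Setting $\delta=0$ and comparing with Lemma 3.4 shows that $K$ is not expressible. $\square$

### 3.3 SMALL WEIGHTS AND EXPLICIT NETWORKS

Wei & Kolter give two indications that their class is expressive: it contains a matrix of operator norm $1.9$, and it contains all explicit networks (their Example 3.6 and Proposition 3.7). We determine how far each can be strengthened.

**Operator norm of the kernel.** Although some certifiable kernels have large norm, the expressible kernels contain only a small ball.

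**Theorem 3.6.** *There is an absolute constant $C$ such that the following statements hold for either padding and every odd $k\ge3$.*

1. *Every $c$-channel $k\times k$ kernel with $\|K\|_{\rm op}<1/(k\sqrt c)$ is certifiable, and hence expressible.*
2. *If $c\ge36$ and $k\sqrt c>C$, some $c$-channel $k\times k$ kernel with $\|K\|_{\rm op}\le C/(k\sqrt c)$ is monotone but not expressible.*

So rewriting a layer, with unlimited extra channels and layers, enlarges the ball by at most a constant factor. The proof uses a sawtooth network whose output does not depend on the signs of its weight blocks. We are then free to choose signs that make the operator norm small.

**Lemma 3.7.** *Let $G,L\ge1$, $\theta>0$ and $u=(1,-2,1,1,-2,1)^\top$. There are biases $b_\ell\in\mathbb R^{6G}$ such that, for all sign matrices $S_2,\dots,S_L\in\{\pm1\}^{G\times G}$, the network*

$$z_1=\sigma(t\mathbf 1-b_1),\qquad z_\ell=\sigma\big(\theta(S_\ell\otimes\mathbf 1_6u^\top)z_{\ell-1}-b_\ell\big),\qquad f(t)=(\mathbf 1_G\otimes u)^\top z_L$$

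*alternates between $0$ and $A=\theta^{L-1}/(2G)^L$ at the points $t=j/N$, $0\le j\le N$, where $N=(2G)^L$. In particular, $AN^2=\theta^{L-1}(2G)^L$.*

**The cost of expressing explicit networks.** The proof of Proposition 3.7 of Wei & Kolter uses a scaling $\Gamma$ that may grow geometrically with depth. No other construction, of any width, avoids this cost. Since $\Gamma$ can be moved into the adjacent linear maps, their norms appear in the statement.

**Proposition 3.8.** *Let $h/6$ be a power of two. There is a ReLU network $f:\mathbb R\to\mathbb R$ with biases, $L$ hidden layers of width $h$, and weight matrices of operator norm $1$, with the following property. If $f(t)=d^\top z^\star(at+b)+d_0$ on $[0,1]$, for a layer of any width with margin $m$ and condition number $\gamma$, then*

$$\|a\|_2\|d\|_2\,\frac\gamma m\ \ge\ \frac15\Big(\frac h{108}\Big)^{(L-1)/2}.$$

*Conversely, every network with these dimensions and norms has such a representation with $\|a\|_2=\|d\|_2=1$, $m=\frac12$ and $\gamma=(4h)^{(L-1)/2}$.*

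## 4 POOLING INSIDE THE LOOP RECOVERS EVERY MONDEQ

A maximum can be written with ReLUs, but doing so increases gain. IBP can instead propagate a maximum or minimum directly, by applying it to the lower and upper endpoints separately. Inside an equilibrium equation, this changes which functions are available.

A *pooling equilibrium layer* solves $z=\Psi(z,v)$, where channel $o$ of $\Psi$ at each pixel has the form

$$\max_i\min_j\ \big(a_{oij}^\top z+b_{oij}^\top v\big). \tag{4.1}$$

The finitely many linear forms read a fixed window around the pixel and are shared across pixels. Thus $\Psi$ is a convolution followed by min and max pooling over channels.

**Theorem 4.1.** *Let $K$ be a monotone kernel with circular padding, and let $0<\eta<1$. Let $\mathcal L$ be the supremum over $n$ of the $\ell_\infty$ Lipschitz constant of its solution map $z^\star$. Then $\mathcal L<\infty$, and there is a single pooling equilibrium layer with the following properties for every $n$.*

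1. *Its unique fixed point is $z^\star(v)$.*
2. *For every input box, its IBP map is an $\eta$-contraction. The resulting fixed box $[\underline z,\bar z]$ contains $z^\star(v)$ for all $v$ in the input box.*
3. *The widths satisfy $\|\bar z-\underline z\|_\infty\le\frac{\mathcal L}{1-\eta}\|\bar v-\underline v\|_\infty$.*

No sound method can replace the constant in part 3 by one smaller than $\mathcal L$. The construction solves (1.1) exactly on a large window and feeds back only the values just outside that window.

*Proof.* Let $r\ge1$ bound the radius of $K$. Let $Q$ be the set of neurons within $\ell_\infty$ distance $R$ of the origin of $\mathbb Z^2$, and let $\partial$ be the set of neurons at distance in $(R,R+r]$. Write $\psi(y)$ for the solution of $z=\sigma(K_{QQ}z+y)$. Its linear pieces are the matrices $J_S=(I-K_{SS})^{-1}$, padded with zeros, for $S\subseteq Q$.

A continuous piecewise linear function on $\mathbb R^d$ is a maximum of minima of its own linear pieces (Ovchinnikov, 2002). For a neuron $o$ at the origin, we can therefore write

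$$\psi_o(K_{Q\partial}z_\partial+v_Q)$$

in the form (4.1), where each $b^\top$ is row $o$ of some $J_S$ and $a^\top=b^\top K_{Q\partial}$. Let $\Psi$ apply this rule at every pixel of the periodically extended image.

We claim that all $\|a\|_1\le\eta$ when $R$ is large. Set $B=1+\|K\|_{\rm op}$, take a monotonicity constant $m<B$, and set $\omega=m/B^2$. The matrix $M=I-\omega(I-K_{SS})$ has operator norm at most $q=\sqrt{1-m^2/B^2}<1$, and $J_S=\omega\sum_{j\ge0}M^j$ on $S$. The term $M^j$ connects only pixels at distance at most $jr$. Hence the part of $b$ at distance more than $R-r$ has Euclidean norm at most $\omega q^{R/r-1}/(1-q)$. Only this part contributes to $a$, so

$$\|a\|_1\le\|K\|_\infty\sqrt c\,(2R+1)\,\frac{\omega q^{R/r-1}}{1-q}.$$

This tends to zero uniformly in $S$, which proves the claim.

It follows that $\Psi$ is an $\eta$-contraction in $z$ for the $\ell_\infty$ norm. The periodic extension of $z^\star(v)$ solves the equation on each window, so $z^\star(v)=\Psi(z^\star(v),v)$. This proves part 1, and also gives $\mathcal L\le\max\|b\|_1/(1-\eta)<\infty$.

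Each endpoint computed by IBP is $\eta$-Lipschitz in $(\underline z,\bar z)$, so the IBP map is also an $\eta$-contraction. If we start it at $\{z^\star(v)\}$, every iterate contains $z^\star(v)$, and so does the limit. This proves part 2.

For part 3, embed $Q\cup\partial$ in a large torus. Given $S$, choose $v$ so that the preactivations at $z=\mathbf 1_S$ equal $1$ on $S$ and $-1$ elsewhere. Near this $v$, the Jacobian of $z^\star$ is $J_S$. Hence every $b$ satisfies $\|b\|_1\le\mathcal L$. Maxima and minima do not increase the largest interval width, so the fixed box satisfies

$$\|\bar z-\underline z\|_\infty\le\eta\|\bar z-\underline z\|_\infty+\mathcal L\|\bar v-\underline v\|_\infty.\qquad\square$$

## 5 ADDITIONAL RELATED WORKS

**Certifying implicit layers.** The condition $\rho(|W|)<1$ is the well-posedness condition of El Ghaoui et al. (2021). Jafarpour et al. (2021) and Davydov et al. (2022) obtain interval bounds under the weaker condition $W_{ii}p_i+\sum_{j\ne i}|W_{ij}|p_j<p_i$ for some $p>0$. For $w<1$, the equations $z=\sigma(wz+y)$ and $z=\sigma(y/(1-w))$ are equivalent. Removing self-loops in this way turns their ReLU layers into IBP-solvable ones, so with circular padding our lower bounds cover that class too. Müller et al. (2023) certify MonDEQs with a richer abstract domain, which our results do not restrict. Liu et al. (2025) characterize the expressivity of implicit models with general update maps in a fixed dimension.

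**Expressivity under constraints.** Baader et al. (2020) prove universal approximation for IBP-certified networks, and Mirman et al. (2021) prove limits on the precision of interval analysis. The work closest to ours is Huster et al. (2018), who bound the variation of the slope of an explicit ReLU network by the product of the $\ell_\infty$ norms of its layers. Neumayer et al. (2022) deduce inapproximability from this bound, and contrast it with sawtooth functions built from other activations. These results exclude functions from a class with a *prescribed* norm bound, and the functions become representable once the bound is raised. Our separation prescribes no bound on the simulating kernels, and its targets are themselves ReLU layers, some of arbitrarily small operator norm. More recently, Nakhleh & Nowak (2026) study function spaces associated with deep path norms, and Vázquez et al. (2026) bound the Hessians of nonnegative softplus equilibrium networks.

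**Sources of the techniques.** Repeated folding is familiar from Montúfar et al. (2014) and Telgarsky (2016). Its persistence under perturbation follows the idea of a horseshoe (Smale, 1967). Theorem 4.1 combines overlapping domain decomposition with the decay of inverses of banded matrices (Demko et al., 1984). Anil et al. (2019) showed that max and min activations restore expressivity to norm-constrained explicit networks.

## 6 CONCLUSION

Requiring a unique IBP fixed point for every input box removes functions from convolutional ReLU equilibrium models, and no IBP architecture recovers them. The loss begins just above the threshold $\rho(|W|)=1$, and at operator norm of order $1/(k\sqrt c)$. Under circular padding, pooling inside the loop restores the whole MonDEQ class.

Our lower bounds concern the functions that layers compute, and do not imply a gap in certified accuracy on a dataset. Under zero padding, the neighborhood condition in the definition of certifiability cannot simply be dropped: the unperturbed matrix $|W_n(K_{\lambda,\mu})|$ is nilpotent. Finally, the pooling layer of Theorem 4.1 may be extremely wide, although its width does not depend on the resolution. Finding a version of practical size remains open.

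## A MISSING PROOFS IN SECTIONS 2 AND 3

*Proof of Proposition 2.1.* Suppose that $\rho(|W|)<1$, and let $p=(I-|W|)^{-1}\mathbf 1>0$. Then $|W|p=p-\mathbf 1\le qp$ for some $q<1$. Both the original iteration and $\Phi_V$ are therefore $q$-contractions in the norm $\max_i|z_i|/p_i$, applied to both endpoints in the case of $\Phi_V$. The nonempty boxes form a complete space, so $\Phi_V$ has a unique fixed point.

Conversely, suppose that $W$ is IBP-solvable and $\rho=\rho(|W|)\ge1$. By the Perron–Frobenius theorem, there is $r\ne0$ with $0\le r\le\mathbf 1$ and $|W|r=\rho r$. Set $v=\mathbf 1-W\mathbf 1$, so that $\{\mathbf 1\}$ is the fixed box of $\Phi_{\{v\}}$.

Let $Z$ be the fixed box for $V=[v-\mathbf 1,v+\mathbf 1]$. The map $z\mapsto\sigma(Wz+v)$ sends $Z$ into itself. By Brouwer's theorem it has a fixed point in $Z$, and by uniqueness that point is $\mathbf 1$. Since $\Phi$ preserves inclusions,

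$$Z\supseteq\Phi_V(\{\mathbf 1\})=[0,2\cdot\mathbf 1]\supseteq Z_0:=[\mathbf 1-r,\mathbf 1+r].$$

We also have $\Phi_{\{v\}}(Z_0)=[\sigma(\mathbf 1-\rho r),\mathbf 1+\rho r]\supseteq Z_0$ and $\Phi_{\{v\}}(Z)\subseteq Z$. The iterates of $Z_0$ under $\Phi_{\{v\}}$ thus increase inside $Z$. They converge to a fixed box different from $\{\mathbf 1\}$, a contradiction. $\square$

*Proof of Lemma 3.3.* Let $g:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with successive slopes $s_1,\dots,s_M$. Define $\mathcal V(g)$ as half the total variation of the sequence $0,s_1,\dots,s_M,0$. This is a seminorm, and $\mathcal V(at+b)=|a|$.

Huster et al. (2018) showed that $\mathcal V(\sigma(g))\le\mathcal V(g)$. To recall why, subdivide the pieces at the boundary of $\{g<0\}$, and consider the run of slopes on a maximal interval where $g<0$. If the interval is bounded, the run starts negative and ends positive, so a zero can be inserted into it without changing the variation. If it is unbounded, the run is adjacent to one of the two added zeros. Deleting the original entries of the run cannot increase the variation. Doing so for every run leaves the slope sequence of $\sigma(g)$, up to repetitions.

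Now replace each equilibrium layer of $F$ by $J$ iterations started at zero, and let $f_J$ be the resulting function of $t$. Apply $\mathcal V$ coordinatewise. An affine layer multiplies the vector of seminorms by at most $|B|$. An unrolled layer multiplies it by at most $\sum_{i<J}|W|^i\le(I-|W|)^{-1}$. Hence $\mathcal V(f_J)\le P(F)|e|$.

By Proposition 2.1 the unrolled layers converge locally uniformly, so $f_J\to f$ pointwise. Fix $0<A'<A$. For large $J$, each interval $(t_{j-1},t_j)$ contains a slope of $f_J$ of magnitude at least $A'/(t_j-t_{j-1})$, and these slopes alternate in sign. By the Cauchy–Schwarz inequality,

$$\mathcal V(f_J)\ge\sum_{j=1}^N\frac{A'}{t_j-t_{j-1}}\ge\frac{A'N^2}{t_N-t_0}.$$

Letting $A'\to A$ finishes the proof. $\square$

*Proof of Lemma 3.4.* Consider circular padding and $n\ge k$. On spatially constant images, $|W_n|$ acts as the $c\times c$ matrix $S$ obtained by summing $|K|$ over all offsets. Thus $\rho(S)\le\rho(|W_n|)<1$. The image $(I-|W_n|)^{-1}\mathbf 1$ is constant, with value $(I-S)^{-1}\mathbf 1$, and this value does not depend on $n$.

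Consider zero padding. If $k=1$, the pixels do not interact and the claim is immediate. Otherwise, choose $\eta\in(0,1)$ so that moving every kernel entry away from zero by $\eta$ preserves IBP-solvability for all $n$. The new matrix has absolute value $|W_n|+\eta J$, where the zero-one matrix $J$ marks all pairs of neurons within the kernel's reach, including the diagonal.

By Proposition 2.1, the vector $p=(I-|W_n|-\eta J)^{-1}\mathbf 1$ is positive and satisfies $|W_n|p+\eta Jp\le p$. This has two consequences. First, $p_i\ge\eta p_j$ whenever the pixels of $i$ and $j$ are within $\ell_\infty$ distance $1$, so $\max p/\min p\le\eta^{-n}$. Second, $|W_n|p\le(1-\eta)p$. Together they give

$$(I-|W_n|)^{-1}\mathbf 1\le\frac{p}{\eta\min p}\le\eta^{-n-1}\mathbf 1 .$$

The statement about architectures follows from submultiplicativity. $\square$

*Proof of Claim 3.5.* The snake contains $\lceil\nu/3\rceil$ full rows, and every group of three downward steps follows $\nu-1$ horizontal steps. This gives the first two statements.

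Call the two cells between successive full rows a connector. Distinct full rows are at least $3$ apart, as are distinct connectors. A connector is also at least $3$ away from each full row that it does not join. Two cells within $\ell_\infty$ distance $2$ therefore lie in the union of one row and one connector attached to it. This union is an L-shaped path, along which distance equals $\ell_1$ distance. $\square$

*Proof of Lemma 3.7.* Let $A_\ell=\theta^{\ell-1}/(2G)^\ell$. Divide layer $\ell$ into $G$ groups of six neurons, and give group $i$ the biases

$$A_\ell\,(2i-2,\ 2i-1,\ 2i,\ -2i,\ -2i+1,\ -2i+2).$$

Before the biases are subtracted, the six neurons of group $i$ receive a common value $y_{\ell,i}$. Their combination with coefficients $u$ is

$$x_{\ell,i}=\sigma\Big(A_\ell-\big|\,|y_{\ell,i}|-(2i-1)A_\ell\,\big|\Big).$$

This is a hat function of $|y_{\ell,i}|$, supported on $[(2i-2)A_\ell,2iA_\ell]$. Set $X_\ell=\sum_ix_{\ell,i}$. Let $\varphi:[0,1]\to[0,1]$ interpolate the values $\varphi(j/2G)=j\bmod2$ linearly.

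For $t\in[0,1]$, we claim that at most one $x_{\ell,i}$ is nonzero in each layer, and that $X_\ell=A_\ell\,\varphi^{\circ\ell}(t)$. This holds for $\ell=1$, since $y_{1,i}=t$. Suppose that it holds for $\ell-1$. The sum $y_{\ell,i}=\theta\sum_j(S_\ell)_{ij}x_{\ell-1,j}$ has at most one nonzero term, so for every $i$,

$$|y_{\ell,i}|=\theta X_{\ell-1}=2GA_\ell\,\varphi^{\circ(\ell-1)}(t).$$

The supports of the hats have disjoint interiors, and the claim follows for $\ell$. Finally, $f=X_L$, and $\varphi^{\circ L}(j/N)=j\bmod2$. $\square$

*Proof of Theorem 3.6.* Each row of $K$ has at most $ck^2$ nonzero entries and Euclidean norm at most $\|K\|_{\rm op}$. Under the hypothesis of part 1, all absolute row sums are therefore below $1$. This is an open condition, and it implies $\rho(|W_n|)<1$ for either padding.

For part 2, choose a power of two $g$ with $36g\le c<72g$. Set $b=\lfloor(k+1)/4\rfloor$ and $G=gb^2$. Then $4b-1\le k\le5b$, so $G\ge ck^2/1800$. Let $H$ be a $g\times g$ Hadamard matrix, and let $\Pi$ be the cyclic shift that sends color $a$ to color $a+1$ in $\mathbb Z_6$. By Rudin (1959), for every length $M$ there is a sequence of $M$ signs whose generating polynomial has modulus at most $5\sqrt M$ on the unit circle. Take such signs $\varepsilon_p$, indexed by $|p|\le2b-1$.

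On $36g$ of the channels, define the kernel at offset $(p,q)$, for $|p|,|q|\le2b-1$, to be

$$G^{-1}\varepsilon_p\varepsilon_q\ \Pi\otimes H\otimes\mathbf 1_6u^\top .$$

Set all other weights to zero. The Fourier transform gives

$$\|K\|_{\rm op}\le G^{-1}\cdot25(4b-1)\cdot\sqrt{72g}\le\frac{100\sqrt{72}}{\sqrt G}\le\frac{36000}{k\sqrt c}.$$

Take $C=36000$. Then $\|K\|_{\rm op}<1$, so $K$ is monotone.

Form a $\nu\times\nu$ grid of $b\times b$ blocks of pixels, where $\nu=\lfloor n/b\rfloor-2$. At least $2b$ rows and columns remain unused, so the blocks do not interact across a circular boundary. Follow the snake through this grid, and let $L\ge\nu^2/3$ be its length. In its $\ell$-th block, select the $6G$ neurons of color $\ell\bmod6$.

Suppose that a selected neuron in block $\ell'$ feeds one in block $\ell$. The blocks must be within $\ell_\infty$ distance $2$, so $|\ell-\ell'|\le4$ by Claim 3.5. The colors require $\ell-\ell'\equiv1\pmod6$. Hence $\ell=\ell'+1$. Conversely, all pairs of pixels in consecutive blocks are within the kernel's reach. The selected neurons thus carry exactly the weights of Lemma 3.7, with $\theta=1/G$ and some sign matrices $S_\ell$.

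Supply $t$ and the biases through the input $v$. Give every unselected neuron an input so negative that it stays at zero for $t\in[0,1]$. By uniqueness, the equilibrium on the selected neurons is the forward pass of Lemma 3.7. By homogeneity, we may scale this segment of inputs into the unit cube. Scaling multiplies the amplitude and the length of the segment by the same factor, so it does not affect Lemma 3.3.

Let $F$ be a model that agrees with $z^\star$ on the cube. Append the output layer of Lemma 3.7, whose absolute row sum is $8G$. Lemma 3.3 gives

$$8G\,\Lambda(F)\ge\theta^{L-1}(2G)^L=2^LG .$$

Thus $\Lambda(F)\ge2^{L-3}=e^{\Omega(n^2)}$, and Lemma 3.4 shows that $K$ is not expressible. $\square$

*Proof of Proposition 3.8.* Apply Lemma 3.7 with $G=h/6$, Hadamard sign matrices, and $\theta=1/\sqrt{72G}$. The matrices between hidden layers then have operator norm $1$. Divide the input weights and all biases by $\sqrt{6G}$, and divide the output weights by $\sqrt{12G}$. The first and last matrices now have norm $1$ as well, and the function has been divided by $G\sqrt{72}$. By (2.3) and Lemma 3.3, any representation satisfies

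$$\|a\|_2\|d\|_2\frac\gamma m\ge|d|^\top(I-|W|)^{-1}|a|\ge\frac{\theta^{L-1}(2G)^L}{G\sqrt{72}}=\frac1{\sqrt{18}}\Big(\frac h{108}\Big)^{(L-1)/2}.$$

For the converse, place the hidden weight matrices on the block subdiagonal of $W$, as Wei & Kolter do. The absolute value of each block has operator norm at most $\sqrt h$, by comparison with the Frobenius norm. Let $\Gamma$ equal $(2\sqrt h)^{\ell}$ on layer $\ell$. Then $\|\Gamma^{-1}|W|\Gamma\|_{\rm op}\le\frac12$, which gives (2.2) with $m=\frac12$ and $\gamma=(4h)^{(L-1)/2}$. $\square$
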